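\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ra}{\rightarrow}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{{\triangleright}}
\newcommand{\en}{{\triangleleft}}

\title{Causal Effect Identification in Acyclic Directed Mixed Graphs with Undirected Edges Is Undecidable for Vectors and $\forall\R$-Complete for Scalars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal effect identification in the acyclic directed mixed graphs of Pe\~{n}a and Bendtsen, which have directed, undirected and bidirected edges and represent structural equations with additive normal errors. We show that an effect is identifiable for arbitrary continuous functions of the observed causes if and only if it is identifiable for linear ones. This gives a sound and complete algorithm once the dimensions of the variables are fixed. For scalar variables, we prove that identifiability is complete for the universal theory of the reals. For vector variables of unspecified dimension, we prove that it is undecidable and, thus, that no sound calculus derives all the identifiable effects. Both lower bounds hold for graphs with a single directed edge, and they persist when the confounders act nonlinearly.
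\end{abstract}

\section{Introduction}\label{sec:introduction}

Two families of acyclic directed mixed graphs have been used to represent causal models with dependent errors. In the original ones (oADMGs), a missing bidirected edge states that two errors are marginally independent \citep{Richardson2003,Pearl2009}. In the alternative ones (aADMGs), which extend the chain graphs of \citet{AMP2001}, a missing undirected edge states that two errors are independent given all the others \citep{Pena2016}. Identification in oADMGs is well understood. The {\it do}-calculus is complete, identifiability can be tested in polynomial time, and every failure is witnessed by a subgraph called a hedge \citep{Huang2006,Shpitser2006}. There are also complete graphical criteria for the parameters of linear oADMG models \citep{Drton2011}, and for a class of Lauritzen-Wermuth-Frydenberg chain graphs with hidden variables \citep{Sherman2018}.

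\citet{PB2017} observe that each of the two families identifies effects that the other misses. They therefore merge them into graphs with all three types of edges, which they call ADMGs. They give a calculus and several graphical criteria for aADMGs, and \citet{Pena2017} adds a sound algorithm for that subfamily. They leave open how to identify effects in ADMGs, and they set the goal of a necessary and sufficient criterion like the one for oADMGs.

In this paper, we determine how far that goal can be met. When the dimensions of the variables are given and the unobserved terms are additive, there is a necessary and sufficient algebraic criterion, even though the structural functions range over an infinite-dimensional space (Theorem \ref{the:criterion}). For scalar variables, testing it is as hard as deciding whether a system of polynomial equations has no real solution (Theorem \ref{the:scalar}). However, a causal graph does not usually come with dimensions. A node may stand for a group of measurements, and the soundness of the {\it do}-calculus does not depend on the size of the group. Our main result is that identifiability from the graph alone is undecidable (Theorem \ref{the:undecidable}). Hence, no rules can be added to the calculus of Pe\~{n}a and Bendtsen to make it complete for ADMGs in this sense.

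\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (3.6,0) (Y) {$Y$};
\node at (0.9,1) (A) {$A$};
\node at (2.7,1) (B) {$B$};
\node at (1.8,2) (C) {$C$};
\path[->] (X) edge (Y);
\path[-] (X) edge (A);
\path[-] (A) edge (B);
\path[-] (B) edge (Y);
\path[<->] (A) edge (C);
\path[<->] (B) edge (C);
\end{tikzpicture}
\caption{An ADMG where no set blocks $X - A - B - Y$, yet $p(Y | \wh{X})$ is identifiable.}\label{fig:example}
\end{figure}

Our lower bounds use graphs whose only directed edge is $X \ra Y$. In an oADMG or an aADMG this case is trivial. Unless $X$ and $Y$ are joined by a second edge, one adjusts for no variable in the former and for all the other variables in the latter. Figure \ref{fig:example} shows what changes when the families are merged. The errors of $A$ and $B$ would block the confounding path, but they are observed only after latent terms have been added to them. The effect is nevertheless identifiable, because $A$ and $B$ act as proxies in the sense of \citet{Kuroki2014} and \citet{Miao2018}. We will see that the reason is a matrix equation in which the difference between two competing models is multiplied by a precision matrix on each side. By chaining such equations, the left and right factors can be made to behave as the two stacks of a machine.

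The closest earlier hardness results have inputs other than a plain graph. \citet{Tikka2019} show that non-identifiability is NP-hard when context specific independences are given. \citet{Dorfler2024} show that uniqueness of the parameters of a linear oADMG model is $\forall\R$-hard when a covariance matrix is given. Implication between conditional independences is undecidable for discrete variables \citep{Li2023,Kuhne2022} and $\forall\R$-complete for scalar normal variables \citep{Boege2022}, but those reductions may impose arbitrary independence statements. Covariance matrices that are the sum of a sparse matrix and the inverse of a sparse matrix, as ours are, have been studied by \citet{Janzamin2014}. We borrow two classical ideas. One is to read the moves of a machine as algebraic relations \citep{Post1947,Kharlampovich1995}. The other is von Staudt's encoding of arithmetic by points and lines \citep{Mnev1988,Shor1991}.

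We proceed as follows. Section \ref{sec:preliminaries} defines the models, and Section \ref{sec:criterion} proves the algebraic criterion. Section \ref{sec:single} shows that ADMGs with one directed edge can express systems of two-sided matrix equations. Section \ref{sec:hardness} derives the two lower bounds from this, and Section \ref{sec:conclusions} discusses what remains open.

\section{Preliminaries}\label{sec:preliminaries}

In this section, we fix the notation and the causal semantics. An ADMG $G$ over a finite set $V$ may have directed, undirected and bidirected edges, at most one of each type between two distinct nodes, and it has no directed cycle. We write $Pa(A)$ for the parents of $A$, and $Ne[A]$ for the set consisting of $A$ and the nodes $B$ with $A - B$. Two nodes are spouses if $A \bi B$.

Each node $A$ is a random vector of dimension $d_A \geq 1$, and matrices are divided into blocks indexed by nodes. A \emph{precision} for $G$ is a symmetric positive definite matrix $K$ with $K_{AB}=0$ whenever $B \notin Ne[A]$. A \emph{general model} of dimension $d=(d_A)_{A \in V}$ consists of equations
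\begin{equation}\label{eq:model}
A = f_A(Pa(A), \lambda_A) + \epsilon_A, \qquad A \in V.
\end{equation}
Here $f_A$ is continuous, and $\epsilon \sim \mathcal{N}(0,\Sigma)$ where $K=\Sigma^{-1}$ is a precision for $G$. Each edge $A \bi B$ carries a standard normal vector $\lambda_{AB}=\lambda_{BA}$ of dimension $\max(d_A,d_B)$. These vectors are independent of each other and of $\epsilon$, and $\lambda_A$ collects those on the edges at $A$. The model is \emph{additive} if
\[
A = f_A(Pa(A)) + U_A, \qquad U_A = \sum_{B \bi A} \beta_{AB} \lambda_{AB} + \epsilon_A
\]
for some matrices $\beta_{AB}$, called loadings. It is \emph{linear} if, moreover, every $f_A$ is linear. When all $d_A=1$, the linear and general models are those of \citet[Section 4.1]{PB2017}.\footnote{As in that section, $\Sigma$ is nonsingular. Their non-identifiability argument for aADMGs in Section 5.2 uses errors that are copies of one another, and so it does not apply under this assumption. We use none of their theorems.}

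Let $X$ and $Y$ be disjoint sets of nodes. We denote by $p(Y | \wh{x})$ the distribution of $Y$ after the equations for $X$ are replaced with $X=x$. The effect $p(Y | \wh{X})$ is \emph{$d$-identifiable} in a class of models if any two models of dimension $d$ in the class that induce the same $p(V)$ also induce the same $p(Y | \wh{x})$ for all $x$. This is the definition of \citet[Section 3.2]{Pearl2009}. The effect is \emph{identifiable} if it is $d$-identifiable for every $d$, and \emph{identifiable for scalars} if it is $d$-identifiable for $d=(1,\ldots,1)$.

The class $\exists\R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the ordered field $\R$, and $\forall\R$ consists of their complements. We have $\mathrm{coNP} \subseteq \forall\R \subseteq \mathrm{PSPACE}$ \citep{Canny1988}. It is $\exists\R$-complete to decide whether a system of equations of the forms $x+y=z$ and $xy=z$ has a real solution, where $x$, $y$ and $z$ are variables or the constants 0 and 1 \citep{Schaefer2017}. Finally, $\Pi_1$ is the class of complements of recursively enumerable sets.

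\section{Algebraic Criterion}\label{sec:criterion}

In this section, we reduce identification in additive models to a statement about finitely many matrices. Fix $G$, $d$, $X$ and $Y$, and let $R = V \setminus X$. Let $\mathcal{O}$ be the set of covariance matrices that $U$ can have. Let $\mathcal{L}$ be the set of matrices $L$ with $L_{AA}=I$ and $L_{AB}=0$ for $B \notin Pa(A) \cup \{A\}$. Then, the linear models are the systems $LV=U$ with $L \in \mathcal{L}$. Let $\tau(L)$ consist of the rows of $-(L_{RR})^{-1} L_{RX}$ that belong to $Y$. Thus, for any vector $z$,
\begin{equation}\label{eq:total}
(Lz)_R = 0 \quad \text{implies} \quad z_Y = \tau(L) z_X.
\end{equation}

\begin{theorem}\label{the:criterion}
The following statements are equivalent.
\begin{enumerate}
\item $p(Y | \wh{X})$ is $d$-identifiable in additive models.
\item $p(Y | \wh{X})$ is $d$-identifiable in linear models.
\item If $L, L' \in \mathcal{L}$ and $\Omega, \Omega' \in \mathcal{O}$ satisfy $L'=TL$ and $\Omega' = T \Omega T^\top$ for some matrix $T$, then $\tau(L)=\tau(L')$.
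\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, 1 implies 2. The matrices in 3 define two linear models with the same $p(V)$. Their post-interventional means of $Y$ are $\tau(L)x$ and $\tau(L')x$. So, 2 implies 3.

Assume 3, and consider two additive models with the same $p(V)$. Write them as $F(V)=U$ and $F'(V)=U'$, where $F(v)=v-f(v)$ and $F'(v)=v-f'(v)$. Let $\Omega$ and $\Omega'$ be the covariance matrices of $U$ and $U'$.

We first show that $F'$ is a linear transform of $F$, using the triangular representation of \citet{Rosenblatt1952}. Order the scalar coordinates so that parents come before children. Write $\Omega = N \Theta N^\top$ with $N$ unit lower triangular and $\Theta$ diagonal. The $i$-th coordinate of $N^{-1}F(v)$ has the form $v_i - g_i(v_1,\ldots,v_{i-1})$ with $g_i$ continuous. The coordinates of $N^{-1}F(V)$ are independent and centered, and the first $i-1$ of them determine $V_1,\ldots,V_{i-1}$. Hence, $g_i$ is the mean of the conditional distribution of $V_i$ given $V_1,\ldots,V_{i-1}$. Since $p(V)$ has a positive density, it determines $g_i$ everywhere. The same holds for the second model and, thus, $N^{-1}F = (N')^{-1}F'$. With $T=N'N^{-1}$, we get $F'=TF$ and $\Omega'=T \Omega T^\top$.

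Now fix $x$ and a vector $v$. Let $w$ and $w'$ be the unique vectors such that
\[
w_X = w'_X = x, \qquad F_R(w)=F_R(v), \qquad F'_R(w')=F'_R(v).
\]
If $v$ is drawn from $p(V)$, then $w$ and $w'$ follow the post-interventional distributions of the two models. So, it suffices to show that $w_Y=w'_Y$.

Move from $w'$ to $w$ one coordinate at a time, and let the $i$-th column of a matrix $L$ be the difference quotient of $F$ along the $i$-th step. If that step has length zero, use instead the quotient for a unit step in the $i$-th coordinate. Then, $L \in \mathcal{L}$ and $F(w)-F(w')=L(w-w')$. The columns of $L'=TL$ are the same difference quotients of $F'$ and, thus, $L' \in \mathcal{L}$. By 3, $\tau(L)=\tau(L')$. Let
\[
z = L^{-1}(F(w)-F(v)), \qquad z' = L^{-1}(F(w')-F(v)).
\]
Then, $z-z'=w-w'$ and so $z_X=z'_X$. Moreover, $(Lz)_R=0$ and $(L'z')_R = F'_R(w')-F'_R(v)=0$. Equation \ref{eq:total} gives $z_Y=z'_Y$, that is, $w_Y=w'_Y$.
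\end{proof}

\begin{corollary}\label{cor:upper}
In linear and in additive models, $d$-identifiability is decidable given $d$, identifiability for scalars is in $\forall\R$, and identifiability is in $\Pi_1$.
\end{corollary}

\begin{proof}
The failure of statement 3 is an existential sentence of size polynomial in $\sum_A d_A$. Specifically, inverses are introduced as new variables, and positive definiteness is expressed by $K=MM^\top$ and $K\Sigma=I$. Non-identifiability is recursively enumerable because we can try every $d$ in turn.
\end{proof}

\section{Graphs with a Single Directed Edge}\label{sec:single}

From now on, $X$ and $Y$ are single nodes. We call an ADMG \emph{elementary} if $X \ra Y$ is its only directed edge and neither $X$ nor $Y$ has a spouse. In this section, we derive a matrix identity that any two competing models for such a graph satisfy. We then show that auxiliary nodes can switch off the blocks of the identity that we do not want.

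\subsection{A Matrix Identity}

Given a $d_Y \times d_X$ matrix $\tau$, let $\Delta$ be the matrix whose only nonzero block is $\Delta_{YX}=\tau$. Let $T=I+\Delta$, so that $T^{-1}=I-\Delta$.

\begin{lemma}\label{lem:identity}
Let $G$ be elementary. Suppose that two general models with precisions $K$ and $K'$ agree on $p(V)$ but not on $p(Y | \wh{X})$. Then, there are $\tau \neq 0$ and a symmetric matrix $E$ such that
\begin{equation}\label{eq:identity}
K E K' = K' - K + \Delta^\top K' + K \Delta,
\end{equation}
and $E_{CD}=0$ unless $C \bi D$ or $C=D \notin \{X,Y\}$.
\end{lemma}

\begin{proof}
In the first model, $X=\mu+\epsilon_X$ for a constant $\mu$, and $Y=f_Y(X)+\epsilon_Y$. Let $b=\Sigma_{YX}(\Sigma_{XX})^{-1}$. The distribution of $Y$ given $X=x$ is normal, with mean $m(x)=f_Y(x)+b(x-\mu)$ and covariance $\Sigma_{YY}-b\Sigma_{XX}b^\top$. This mean and covariance are determined by $p(V)$, as are $\mu$ and $\Sigma_{XX}$. Therefore, $p(V)$ and $b$ determine $p(Y | \wh{x})=\mathcal{N}(f_Y(x),\Sigma_{YY})$. Define $b'$ likewise for the second model. It follows that $\tau=b'-b$ is nonzero.

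Let $\tilde V$ be $V$ with $Y$ replaced by $Y-m(X)$. It has the same distribution in both models. In the first one, $\tilde V=n+M\epsilon$, where $M$ is the identity except for $M_{YX}=-b$, each $n_A$ is a function of $\lambda_A$, and $n_X$ and $n_Y$ are constant. If $C \neq D$ are not spouses, then $n_C$ and $n_D$ are independent. So, the characteristic functions of the margins of $\tilde V$ satisfy
\[
\varphi_{CD}(s,t)=\varphi_C(s)\,\varphi_D(t)\exp\!\big(-s^\top (M\Sigma M^\top)_{CD}\, t\big).
\]
Since $\varphi_C$ and $\varphi_D$ do not vanish near zero, $p(V)$ determines the block $(M\Sigma M^\top)_{CD}$. It also determines the diagonal blocks at $X$ and $Y$, which are the covariances of $\tilde V_X$ and $\tilde V_Y$. Hence, $E=M\Sigma M^\top-M'\Sigma'(M')^\top$ has the stated zeros.

The rows and columns of $E$ at $X$ vanish. So, $E$ is unchanged when multiplied by $(M')^{-1}$ on the left and by its transpose on the right. Since $(M')^{-1}M=T$, we get $E=T\Sigma T^\top-\Sigma'$. Likewise, $T^{-1}E=E$. Multiplying by $KT^{-1}$ on the left and by $K'$ on the right gives $KEK'=T^\top K'-KT^{-1}$, which is Equation \ref{eq:identity}.
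\end{proof}

For instance, in Figure \ref{fig:example} the block $(Y,X)$ of Equation \ref{eq:identity} reads $K_{YB}E_{BA}K'_{AX}=K_{YY}\tau$. Since $A$ and $B$ are not spouses, $E_{BA}=0$. This forces $\tau=0$, and so the effect is identifiable.

Note that, in an elementary ADMG, $p(Y | \wh{X})$ determines $f_Y$, and the intervention just replaces $Y$ with $Y-f_Y(X)+f_Y(x)$. Therefore, all our results on $p(Y | \wh{X})$ in these graphs hold equally for the effect of $X$ on all the other variables.

\subsection{Patterns}

A \emph{pattern} consists of the following data.
\begin{itemize}
\item An undirected graph $H$ whose nodes are divided into left and right nodes, with no edge between the two sides.
\item A left node $Y$ and a right node $X$, called the roots.
\item A set of left-right pairs, called the \emph{unknowns}, none of which contains a root.
\item A set of left-right pairs, called the \emph{equations}, none of which is $(A,X)$ with $A \in Ne[Y]$.
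\end{itemize}
The \emph{terms} of a left-right pair $(A,B)$ are the unknowns in $Ne[A] \times Ne[B]$. Given dimensions for the nodes, a precision $K$ for $H$, and a $d_C \times d_D$ matrix $E_{CD}$ for every unknown $(C,D)$, let
\[
[A,B]=\sum_{(C,D) \text{ term of } (A,B)} K_{AC}E_{CD}K_{DB}.
\]
These matrices form a \emph{solution} if $[A,B]=0$ for every equation $(A,B)$ and $[Y,X] \neq 0$. A solution can be normalized so that $K_{AA}=I$ for all $A$, by replacing $K_{AC}$ with $K_{AA}^{-1/2}K_{AC}K_{CC}^{-1/2}$ and $E_{CD}$ with $K_{CC}^{1/2}E_{CD}K_{DD}^{1/2}$.

\begin{table}[t]
\caption{The ADMG of a pattern.}\label{tab:construction}
\begin{center}
\begin{tabular}{|ll|}
\hline
1 & Start from $H$ and add the edge $X \ra Y$\\
2 & Add the edge $C \bi D$ for every unknown $(C,D)$\\
3 & For every $\pi$ that is a single node of $H$, or a left-right pair\\
  & other than $(Y,X)$ and the equations\\
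4 & \hspace{0.3cm} Add two auxiliary nodes $\pi^+$ and $\pi^-$ and the edge $\pi^+ \bi \pi^-$\\
5 & \hspace{0.3cm} Join $\pi^+$ and $\pi^-$ to every node in $\pi$ by undirected edges\\
6 & Join every two auxiliary nodes by an undirected edge\\
\hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tab:construction} turns a pattern into an elementary ADMG in polynomial time. The next theorem shows that this ADMG expresses the pattern exactly.

\begin{theorem}\label{the:pattern}
Let $G$ be the ADMG of a pattern.
\begin{enumerate}
\item If $p(Y | \wh{X})$ is not $d$-identifiable in general models, then the pattern has a solution in which every node $A$ has dimension $d_A$.
\item If the pattern has a solution, then $p(Y | \wh{X})$ is not $d$-identifiable in linear models, for some $d$ that extends the dimensions of the solution without increasing their maximum.
\end{enumerate}
\end{theorem}

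\begin{proof}
To prove part 1, take $K$, $K'$, $\tau$ and $E$ from Lemma \ref{lem:identity}. Let $(A,B)$ be an equation or $(Y,X)$. Consider a nonzero summand $K_{AC}E_{CD}K'_{DB}$ of $(KEK')_{AB}$. Then, $C=D$ or $C \bi D$. If one of $C$ and $D$ were auxiliary, both would belong to $\{\pi^+,\pi^-\}$ for some $\pi$ containing $A$ and $B$, and there is no such $\pi$. So, $C$ is a left node, $D$ is a right node, and $(C,D)$ is a term of $(A,B)$. On the other hand, the block $(A,B)$ of the right-hand side of Equation \ref{eq:identity} is $K_{AY}\tau$ if $B=X$ and zero otherwise. It thus vanishes for the equations, and it equals $K_{YY}\tau \neq 0$ for $(Y,X)$. We obtain a solution by using the principal submatrix of $K$ on the left nodes and that of $K'$ on the right nodes.

To prove part 2, let $K_0$ be the precision of the solution. Let $E_0$ be the symmetric matrix over the nodes of $H$ with blocks $E_{CD}$ and $E_{CD}^\top$ at the unknowns and zero elsewhere. Let $\tau=((K_0)_{YY})^{-1}[Y,X] \neq 0$, and let $\Delta_0$ be the restriction of $\Delta$ to the nodes of $H$. The symmetric matrix
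\[
N=K_0\Delta_0+\Delta_0^\top K_0-K_0E_0K_0
\]
vanishes on the pairs within one side, on the equations and on $(Y,X)$. Every other pair has auxiliary nodes.

Give $\pi^+$ and $\pi^-$ the dimension $d_A$, where $\pi=A$ or $\pi=(A,B)$. Extend $E_0$ to a matrix $E$ over $V$ by the diagonal blocks $I$ at every $\pi^+$ and $-I$ at every $\pi^-$. Note that $T^{-1}E=E$. Our goal is to find $\Sigma$ and $\Sigma'$ whose inverses are precisions for $G$ and that satisfy $T\Sigma T^\top=\Sigma'+E$.

We first prescribe the columns of the two precisions at the nodes of $H$. Let $P$ and $P'$ have rows indexed by $V$ and columns indexed by the nodes of $H$. In both, the rows at the nodes of $H$ form $K_0$. Given a number $s$, the remaining nonzero blocks are
\begin{align*}
&P_{\pi^+A}=I, \quad P'_{\pi^+B}=N_{AB}, \quad P_{\pi^-B}=-N_{AB}, \quad P'_{\pi^-A}=I && \text{for } \pi=(A,B),\\
&P'_{\pi^+A}=sI, \quad P_{\pi^-A}=sI && \text{for } \pi=A.
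\end{align*}
All of them lie on undirected edges of $G$. The nodes $\pi^+$ and $\pi^-$ of a pair contribute $N_{AB}$ and $N_{BA}$ to $P^\top EP'$, and those of a single node contribute nothing. Therefore,
\begin{equation}\label{eq:cross}
P^\top EP'=K_0E_0K_0+N=K_0\Delta_0+\Delta_0^\top K_0.
\end{equation}
Moreover, $(P')^\top EP'-s^2I$ and $P^\top EP+s^2I$ do not depend on $s$.

We now complete these columns. Let $J$ consist of the columns of the identity matrix at the nodes of $H$, and let
\[
W=\begin{pmatrix} P' & T^{-\top}P \end{pmatrix}, \qquad Z=\begin{pmatrix} J & TJ-EP \end{pmatrix}.
\]
Equation \ref{eq:cross}, together with $P^\top J=(P')^\top J=K_0$ and $\Delta J=J\Delta_0$, gives
\begin{align*}
W^\top Z&=\begin{pmatrix} K_0 & K_0-\Delta_0^\top K_0\\ K_0-K_0\Delta_0 & K_0-P^\top EP \end{pmatrix},\\
W^\top Z+W^\top EW&=\begin{pmatrix} K_0+(P')^\top EP' & K_0+K_0\Delta_0\\ K_0+\Delta_0^\top K_0 & K_0 \end{pmatrix}.
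\end{align*}
Both matrices are symmetric. In both, the Schur complement of the diagonal block $K_0$ is $s^2I$ plus a constant matrix. Fix $s$ so large that both are positive definite. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $W$, and let
\[
\Sigma'=Z(W^\top Z)^{-1}Z^\top+\kappa\Pi, \qquad \Sigma=T^{-1}(\Sigma'+E)T^{-\top}.
\]
Then, $\Sigma'W=Z$. So, the quadratic forms $\Sigma'$ and $\Sigma'+E$ are positive definite on the range of $W$. By taking Schur complements again, they are positive definite on the whole space for large $\kappa$. The two block columns of $\Sigma'W=Z$ state that $\Sigma'P'=J$ and $\Sigma P=J$. In other words, the columns of $\Sigma^{-1}$ and $(\Sigma')^{-1}$ at the nodes of $H$ are $P$ and $P'$. The blocks between auxiliary nodes are unconstrained by line 6 of Table \ref{tab:construction}. Hence, both inverses are precisions for $G$.

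Finally, we define two linear models. The first has error covariance $\Sigma$ and coefficient $\tau$ on $X \ra Y$. The second has error covariance $\Sigma'$ and coefficient zero. For an unknown $(C,D)$, factorize $E_{CD}/2=\beta\gamma^\top$ with factors of $\max(d_C,d_D)$ columns. Give $\lambda_{CD}$ the loadings $(\beta,-\gamma)$ in the first model and $(\beta,\gamma)$ in the second. Give $\lambda_{\pi^+\pi^-}$ the loadings $(0,I)$ in the first model and $(I,0)$ in the second. The covariances $\Gamma$ and $\Gamma'$ contributed by the latent vectors satisfy $\Gamma'-\Gamma=E$, and they vanish at $X$ and $Y$. So, the covariance of $V$ in the first model is
\[
T(\Sigma+\Gamma)T^\top=\Sigma'+E+\Gamma=\Sigma'+\Gamma',
\]
which is its covariance in the second. However, $p(Y | \wh{x})$ has mean $\tau x$ in the first model and mean zero in the second.
\end{proof}

\section{Hardness of Causal Effect Identification}\label{sec:hardness}

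This section uses patterns to encode first the halting problem and then systems of polynomial equations.

\subsection{Vector Variables}

A \emph{sweeping automaton} has a finite set of states with an initial state $s_0$, and a finite alphabet with two special symbols $\st$ and $\en$. A \emph{label} is a pair $(s,a)$ of a state and a symbol. It \emph{reads} $a$ and it \emph{writes} a symbol $\omega(s,a)$. Either it has a next state $\delta(s,a)$ or it is \emph{final}. We require that no label writes $\en$, that a label writes $\st$ if and only if it reads $\en$, and that no label reading $\en$ is final.

The automaton generates rows of labels. Row 0 is the single label $(s_0,\en)$. The labels of row $t+1$ read the symbols written by row $t$ in reverse order, followed by $\en$. The first of them has state $s_0$, and each later one has the next state of the label before it. Thus, row $t$ has $t+1$ labels. The automaton \emph{halts} if it generates a final label.

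\begin{lemma}\label{lem:halting}
Given a Turing machine, one can compute a sweeping automaton that halts if and only if the machine halts on the blank tape.
\end{lemma}

\begin{proof}
Take the tape to be two-way infinite, and let $(s_0,\st)$ write a marker $\ast$. Each row $t \geq 2$ reads $\st\, u \ast \en$, where $u$ lists $t-2$ consecutive tape cells, from left to right and from right to left in alternate rows. The automaton treats $\ast$ as one more blank cell. If $\ast$ comes directly after $\st$, which happens only in row 2, then it places the head on that cell. The cell under the head also stores the state of the machine and the direction in which the cell will next be read.

The automaton copies the cells until it meets the head. That label is final if the machine is in a halting state. Otherwise, the automaton carries out the step of the machine if the head is to move in the current reading direction, and it leaves the head in place if not. The cell that the head moves to exists, because $\ast$ comes after $u$. In both cases, the automaton reverses the stored direction and copies the remaining cells. So, at least one step is simulated in every two consecutive rows after row 2.
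\end{proof}

We now associate a pattern with a sweeping automaton. Besides the roots, there is a node $(k,j,s,a)$ for all $k,j \in \mathbb{Z}_4$ and every label $(s,a)$. We call $k$ its \emph{row} and $j$ its \emph{position}, and we say that it reads, writes or is final as its label does. It is a left node if $k$ is even and a right node otherwise. Two nodes are adjacent in $H$ if one \emph{follows} the other, where
\begin{itemize}
\item $(k,j+1,\delta(s,a),a')$ follows $(k,j,s,a)$ for every non-final $(s,a)$ and every symbol $a'$,
\item $O_k=(k,1,s_0,\st)$ follows the root of its side, and
\item $O_*=(0,1,s_0,\en)$ follows $Y$.
\end{itemize}
In a left-right pair without roots, one node has some row $k$ and the other has row $k+1$. We call the former \emph{old} and the latter \emph{new}. The \emph{offset} of the pair is the sum of the two positions minus $k$, computed in $\mathbb{Z}_4$. The unknowns are the pairs of offset 2 whose new node reads what the old node writes. There are two kinds of equations.
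\begin{itemize}
\item A \emph{sweep equation} is a pair of offset 1 whose new node is not final.
\item A \emph{turn equation} consists of a non-final node whose position equals its row, and the root of the other side.
\end{itemize}
This is a pattern, because the nodes paired with $X$ in an equation have even position, whereas the neighbors of $Y$ have position 1.

A \emph{stack} is a sequence of nodes that starts at a root and in which every later node follows the one before it. Its \emph{top} is its last node, and its \emph{height} is its number of non-root nodes. A \emph{configuration} consists of a left and a right stack whose tops form an unknown. Each stack is called new or old as its top is. The height of the configuration is the sum of the two heights. We denote heights by $h(\cdot)$.

Suppose that the new top $A$ of a configuration has row $k$ and is not final. Then, the configuration has a \emph{successor}, which is defined as follows.
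\begin{enumerate}
\item[(a)] If the old stack has height at least 2, then remove its top, exposing a node $B$. Push on the new stack the node that follows $A$ and reads what $B$ writes.
\item[(b)] If the old stack has height 1, then push on the new stack the node that follows $A$ and reads $\en$. Replace the top of the old stack with $O_{k+1}$.
\end{enumerate}
Move (a) preserves the offset. In move (b), $A$ has position $k$ and the stacks exchange their roles, so the offset is again 2. Hence, the successor is a configuration. It is larger in the lexicographic order on the total height and the height of the new stack. A configuration may have several predecessors.

Let $\gamma_0$ be the configuration with stacks $(Y,O_*)$ and $(X,O_1)$. The \emph{run} is the sequence $\gamma_0,\gamma_1,\ldots$ obtained by taking successors for as long as possible. By induction on $t$, the run pops row $t$ from one stack while it builds row $t+1$ on the other. So, it is finite if and only if the automaton halts.

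\begin{lemma}\label{lem:terms}
Let $\alpha$ and $\beta$ be stacks whose tops form an equation. Every term of the equation is the pair of tops obtained by pushing at most one node on each of $\alpha$ and $\beta$. The resulting configurations are one configuration $\gamma \neq \gamma_0$ and all its predecessors. Conversely, every configuration $\gamma \neq \gamma_0$ arises in this way. The only term of $(Y,X)$ is $(O_*,O_1)$.
\end{lemma}

\begin{proof}
Roots occur in no unknown. Passing from a non-root node to a non-root neighbor preserves the row. It changes the position by $+1$ if the neighbor follows the node, and by $-1$ otherwise.

Consider a sweep equation with new node $A$ and old node $B$. To reach a term, the offset must change by 1 modulo 4. So, one node is kept and the other is replaced with a node that follows it. Exactly one node follows $A$ and reads what $B$ writes, and this term gives $\gamma$. The other terms are the unknowns formed by $A$ and a node that follows $B$. They give exactly the predecessors of $\gamma$, because the new stack of $\gamma$ has height at least 2 and so $\gamma$ can only result from move (a).

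Consider a turn equation whose non-root node $A$ has row and position $k$. A term consists of some $C \in Ne[A]$ and a node $D$ that follows the other root. Thus, $D$ has position 1 and row $k+1$ or $k-1$. In the first case, offset 2 means that $C$ follows $A$. Since $\en$ is never written, $D=O_{k+1}$, and then $C$ reads $\en$. There is exactly one such term, and it gives $\gamma$. In the second case, offset 2 means that $C=A$. These terms give exactly the predecessors of $\gamma$, because the new stack of $\gamma$ has height 1 and so $\gamma$ can only result from move (b). For both kinds of equations, $h(\gamma) \geq 3$ and thus $\gamma \neq \gamma_0$.

Conversely, let $\gamma$ be a configuration whose old top has row $k$. If the new stack has height at least 2, then removing its top gives a sweep equation that yields $\gamma$. Otherwise, the new top is $O_{k+1}$, and so the old top reads $\en$ and has position $k+1$. If the old stack has height at least 2, then removing both tops gives a turn equation that yields $\gamma$. If it has height 1, then its top is $O_*$ and $\gamma=\gamma_0$. This last case also determines the terms of $(Y,X)$.
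\end{proof}

\begin{lemma}\label{lem:run}
The pattern of a sweeping automaton has a solution if and only if the automaton halts.
\end{lemma}

\begin{proof}
To prove the only if part, take a solution with $K_{AA}=I$ for all $A$. Since $K$ is positive definite, there is $\theta<1$ such that all its off-diagonal blocks have operator norm at most $\theta$. For a stack $\alpha=(A_0,\ldots,A_r)$, let $K_\alpha=K_{A_0A_1} \cdots K_{A_{r-1}A_r}$. For a configuration $\gamma$ with left stack $\alpha$, right stack $\beta$ and tops $(C,D)$, let
\[
\phi(\gamma)=K_\alpha E_{CD} K_\beta^\top.
\]
Then, $\phi(\gamma_0)=[Y,X]$. Now let $\alpha$ and $\beta$ be stacks whose tops form an equation $(A,B)$, and multiply $[A,B]=0$ by $K_\alpha$ on the left and by $K_\beta^\top$ on the right. By Lemma \ref{lem:terms}, we obtain
\[
\phi(\gamma)=-\sum_{\gamma' \text{ predecessor of } \gamma}\phi(\gamma') \qquad \text{for every } \gamma \neq \gamma_0.
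\]
If $\gamma$ is not in the run, then none of its predecessors is. So, $\phi$ vanishes outside the run, by induction in the lexicographic order. The only predecessor of $\gamma_t$ in the run is $\gamma_{t-1}$ and, thus, $\phi(\gamma_t)=(-1)^t[Y,X]$. Therefore,
\[
0<\big\|[Y,X]\big\| \leq \theta^{h(\gamma_t)}\max_{(C,D)}\|E_{CD}\|
\]
for all $t$. This bounds the heights in the run. Since its configurations are distinct, the run is finite.

To prove the if part, let $\gamma_n$ be the last configuration of the run. Create one coordinate for each stack of height at most $h(\gamma_n)$, and assign it to the top of the stack. A node that receives none gets one idle coordinate. Let $K$ have ones on the diagonal, a number $\eta>0$ between two stacks that differ by one push, and zeros elsewhere. For small $\eta$, this is a precision for $H$. Let $E$ have the entry $(-1)^t\eta^{-h(\gamma_t)}$ at the pair of stacks $\gamma_t$ for $0 \leq t \leq n$, and zeros elsewhere. Then, $[Y,X]=1$.

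Let $(A,B)$ be an equation. The rows and columns of $[A,B]$ at idle coordinates vanish. Consider its entry at two stacks $\alpha$ and $\beta$, and let $\gamma$ be as in Lemma \ref{lem:terms}. No node follows itself and no two nodes follow each other. So, only the configurations listed in that lemma contribute, and the entry is
\[
\eta^{-h(\alpha)-h(\beta)}\sum_t(-1)^t,
\]
where the sum is over the $t$ such that $\gamma_t$ is $\gamma$ or a predecessor of $\gamma$. If $\gamma$ is not in the run, the sum is empty. Otherwise, it consists of two consecutive values of $t$, because $\gamma \neq \gamma_0$. Hence, $[A,B]=0$.
\end{proof}

\begin{theorem}\label{the:undecidable}
Given a Turing machine, one can compute an elementary ADMG such that
\begin{itemize}
\item $p(Y | \wh{X})$ is identifiable in general models if the machine does not halt on the blank tape, and
\item $p(Y | \wh{X})$ is not identifiable in linear models, even with $d_X=d_Y=1$, if it halts.
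\end{itemize}
Thus, identifiability in ADMGs is undecidable in every class of models between the linear and the general ones. It is $\Pi_1$-complete in linear and in additive models.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:halting} and \ref{lem:run} with Theorem \ref{the:pattern}. In the solution built in Lemma \ref{lem:run}, each root is the top of exactly one stack, and so it has dimension 1. Membership in $\Pi_1$ is Corollary \ref{cor:upper}.
\end{proof}

By a \emph{calculus} we mean any algorithm that enumerates triples $(G,X,Y)$. This covers every system of rules whose derivations can be checked mechanically, whether or not the rules are based on separation.

\begin{corollary}\label{cor:calculus}
If a calculus derives only effects that are identifiable in linear models, then it misses an effect that is identifiable even in general models. Moreover, no computable function of $|V|$ bounds the dimensions that two linear models need in order to witness non-identifiability.
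\end{corollary}

\begin{proof}
A calculus that missed no such effect would enumerate the machines that do not halt. A computable bound would make identifiability in linear models decidable, by Corollary \ref{cor:upper}.
\end{proof}

\subsection{Scalar Variables}

An \emph{incidence system} consists of finite sets of lines and points, and two disjoint sets $\mathcal{F}_0$ and $\mathcal{F}_1$ of line-point pairs. A \emph{realization} assigns vectors in $\R^3$ to the lines and points so that $\ell \cdot q=0$ for $(\ell,q) \in \mathcal{F}_0$ and $\ell \cdot q \neq 0$ for $(\ell,q) \in \mathcal{F}_1$. We say that $\ell$ and $q$ \emph{meet} in the first case and \emph{avoid} each other in the second. The following lemma is well known \citep{Mnev1988,Shor1991}. We include the short proof of the version that we need.

\begin{lemma}\label{lem:staudt}
Deciding whether an incidence system has a realization is $\exists\R$-hard.
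\end{lemma}

\begin{proof}
Take a system of equations of the forms $x+y=z$ and $xy=z$. Start with points $q_0,\ldots,q_3$ and lines $\ell_1,\ell_2,\ell_3$, where $\ell_i$ avoids $q_0$ and $q_i$ and meets the other two points. After a change of basis and a rescaling of the vectors, $q_i$ and $\ell_i$ are the $i$-th unit vector for $i=1,2,3$, and $q_0=(1,1,1)$. Add the objects below for all variables and constants $x$ and $y$, with $r_0=q_3$ and $r_1=q_0$. The last column shows the vector that is forced, up to a nonzero factor. For a variable $x$, the vector $r_x$ defines its value.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Object & Meets & Avoids & Vector\\
\hline
line $\ell_0$ & $q_0, q_3$ & $q_1$ & $(1,-1,0)$\\
point $q_4$ & $\ell_0, \ell_3$ & $\ell_1$ & $(1,1,0)$\\
point $r_x$ & $\ell_0$ & $\ell_3$ & $(x,x,1)$\\
line $v_x$ & $r_x, q_2$ & $q_1$ & $(1,0,-x)$\\
line $w_y$ & $r_y, q_1$ & $q_2$ & $(0,1,-y)$\\
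point $r_{x,y}$ & $v_x, w_y$ & $\ell_3$ & $(x,y,1)$\\
\hline
\end{tabular}
\end{center}
For $x+y=z$, add a line that meets $q_4$, $r_{0,y}$ and $r_{x,z}$. For $xy=z$, add a line that meets $q_3$, $r_{1,y}$ and $r_{x,z}$. Let both avoid $q_2$. The first two points force these lines to be $(1,-1,y)$ and $(y,-1,0)$, respectively. So, they meet the third point if and only if the equation holds.
\end{proof}

\begin{theorem}\label{the:scalar}
Identifiability for scalars in ADMGs is $\forall\R$-complete in linear and in additive models, and it is $\forall\R$-hard in general models. This remains true for elementary ADMGs.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:upper}, Theorem \ref{the:pattern} and Lemma \ref{lem:staudt}, it suffices to turn an incidence system, in polynomial time, into a pattern that has a scalar solution if and only if the system has a realization.

Let $\mathcal{F}_1=\{(\ell^1,q^1),\ldots,(\ell^m,q^m)\}$, where we may assume that $m \geq 1$. The left nodes are the lines, $Z_1,Z_2,Z_3$, $A_0=Y$, and $A_i$ and $C_i$ for $1 \leq i \leq m$. The right nodes are the points, $B_0=X$, and $B_i$ and $D_i$ for $1 \leq i \leq m$. Join every line to every $Z_j$, and add for every $i$ the paths
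\[
A_i - A_{i-1} - C_i - \ell^i \qquad \text{and} \qquad B_{i-1} - B_i - D_i - q^i.
\]
The unknowns are $(Z_j,q)$ for all $j$ and all points $q$, and $(\ell^i,q^i)$, $(C_i,B_i)$ and $(A_i,D_i)$ for all $i$. The equations are $(A_{i-1},B_i)$ for $1 \leq i \leq m$, $(A_i,B_i)$ for $1 \leq i<m$, $(C_i,D_i)$ for $1 \leq i \leq m$, and the pairs $(\ell,q)$ in $\mathcal{F}_0 \cup \mathcal{F}_1$. When $K$ has unit diagonal, they read respectively
\begin{align}
K_{A_{i-1}C_i}E_{C_iB_i}+K_{A_{i-1}A_i}E_{A_iD_i}K_{D_iB_i}&=0, \label{eq:s1}\\
E_{A_iD_i}K_{D_iB_i}+K_{A_iC_{i+1}}E_{C_{i+1}B_{i+1}}K_{B_{i+1}B_i}&=0, \label{eq:s2}\\
E_{C_iB_i}K_{B_iD_i}+K_{C_i\ell^i}E_{\ell^iq^i}K_{q^iD_i}&=0, \label{eq:s3}\\
\textstyle\sum_j K_{\ell Z_j}E_{Z_jq}+E_{\ell q}&=0, \label{eq:s4}
\end{align}
where $E_{\ell q}$ is absent for $(\ell,q) \in \mathcal{F}_0$. Moreover, $[Y,X]=K_{A_0C_1}E_{C_1B_1}K_{B_1B_0}$.

Take a scalar solution, normalized to have unit diagonal. Since $[Y,X] \neq 0$, the first summand in Equation \ref{eq:s1} is nonzero for $i=1$. By using Equations \ref{eq:s1} and \ref{eq:s2} alternately, all the factors that occur in them are nonzero. Then, $E_{\ell^iq^i} \neq 0$ for all $i$ by Equation \ref{eq:s3}. By Equation \ref{eq:s4}, the vectors $(K_{\ell Z_j})_j$ and $(E_{Z_jq})_j$ form a realization.

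Conversely, take a realization and a number $\eta>0$. Let $(K_{\ell Z_j})_j=\eta\ell$, $(E_{Z_jq})_j=q$ and $E_{\ell^iq^i}=-\eta\,\ell^i \cdot q^i \neq 0$. Then, Equation \ref{eq:s4} holds. Give $K$ unit diagonal, the provisional value zero on the edges $C_i - \ell^i$, and the value $\eta$ on the remaining edges. Fix $\eta$ so small that $K$ is positive definite. Now let $E_{C_1B_1}=\zeta \neq 0$. Equations \ref{eq:s1} and \ref{eq:s2} determine in turn all $E_{A_iD_i}$ and $E_{C_iB_i}$ as multiples of $\zeta$. Equation \ref{eq:s3} then determines $K_{C_i\ell^i}$ as a multiple of $\zeta$. For small $\zeta$, the matrix $K$ remains positive definite, and we have a solution.
\end{proof}

The theorem rules out, for scalar variables, both halves of the theory that exists for oADMGs. Unless $\mathrm{NP}=\mathrm{coNP}$, there is no sound and complete calculus whose derivations have polynomial size and can be checked in polynomial time. Unless $\mathrm{NP}=\exists\R$, non-identifiability is not characterized by the presence of any subgraph that can be recognized in polynomial time, as a hedge can.

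\section{Conclusions}\label{sec:conclusions}

We have determined the complexity of causal effect identification in ADMGs with additive normal errors. Nonlinear functions of the observed causes make no difference to which effects are identifiable. The problem is $\forall\R$-complete for scalars and $\Pi_1$-complete for vectors of unspecified dimension. The difficulty comes from combining undirected and bidirected edges, since one directed edge suffices for both lower bounds. These bounds carry over to any formalism that contains ADMGs with the same semantics, such as the gated models of \citet{PB2017} when built on ADMGs.

Several questions remain. Our results concern identifiability in Pearl's sense, which quantifies over all parameter values, and they say nothing about generic parameters. Our lower bounds apply to conditional effects and to confounders that act nonlinearly, but Theorem \ref{the:criterion} covers neither. In particular, we do not know whether identifiability for scalars is decidable in general models. Finally, Lemma \ref{lem:identity} identifies effects whose confounding paths cannot be blocked. It would be useful to extend it to graphs with many directed edges and to extract efficient sufficient criteria from it.

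\end{document}
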